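\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\un}{\underline{n}}
\newcommand{\Hb}{\bar H}

\title{\bf Simultaneous inference for mixed parameters without normality: a consistent bootstrap for small clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Simultaneous prediction intervals for the cluster-level parameters of a linear mixed model can be calibrated by bootstrapping a max-type statistic. For clusters of bounded size, the existing justification requires normal errors and random effects. We remove this requirement in the nested error regression model. We resample from log-concave distributions fitted by minimum distance, and prove that the bootstrap is consistent in the Kolmogorov distance. The intervals therefore attain their nominal joint coverage asymptotically. The error distribution can be any unknown, possibly skewed, log-concave law with regular tails, and three units per cluster suffice. Under further conditions the distribution of the random effects may be unknown as well, and we show that some such condition is unavoidable. In contrast, the coverage of the normal parametric bootstrap tends to zero under chi-square errors.
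\end{abstract}

\section{Introduction}

Linear mixed models are the standard tool for data that come in many small groups. In small area estimation they serve to predict a mean for each of $D$ areas from a few sampled units (Rao and Molina, 2015). Users read these predictions together and compare them. This calls for simultaneous prediction intervals (SPI), which contain all $D$ mixed parameters with a prescribed probability. Reluga, Lombard\'{\i}a and Sperlich (2023a), henceforth RLS, construct SPI from the largest studentised prediction error $S_0$. Their main result, Proposition 1, states that a parametric bootstrap estimates the distribution of $S_0$ consistently in the Kolmogorov distance as $D\to\infty$ with bounded cluster sizes. Errors and random effects are assumed to be normal.

Normality matters much more here than for a single interval. The critical value depends on the tail of the prediction error at probabilities of order $1/D$, and no central limit theorem acts within a cluster of bounded size. RLS observe undercoverage under chi-square errors, find skewed residuals in their income data, and leave the theory of a more robust bootstrap open. A nonparametric remedy faces two obstacles. Errors and random effects are not observed separately. Moreover, a sample contains only about one event of probability $1/D$, and resampling is known to fail for sample extremes (Bickel and Freedman, 1981).

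We overcome both obstacles in the nested error regression model (NERM), which is the model used in the application of RLS. We keep their statistic and their asymptotic regime, and change only the distributions from which the bootstrap draws. Theorem~\ref{thm:main} then gives the conclusion of their Proposition 1 for a nonparametric class of error laws. With normal random effects, this class includes the normal, skew-normal, Laplace, logistic, Gumbel and uniform laws, and all gamma and Weibull laws with shape at least one. The method needs to know neither the family nor the type of tail. The theorem also covers an unknown law of the random effects. To our knowledge, it is the first consistency result for $S_0$ with bounded cluster sizes and an unknown error distribution.

The closest work is that of Reluga and Sperlich (2022); see also Reluga et al.\ (2024). They resample rescaled residuals. The 2022 paper requires the cluster sizes to diverge and describes its argument for the maximum as heuristic. Reluga et al.\ (2023b) treat parametric generalised mixed models. Wang et al.\ (2026) extend the result of RLS to Gaussian factor models with very many targets, and Kramlinger et al.\ (2023) study chi-square statistics under normality. Chatterjee et al.\ (2008), Hall and Maiti (2006) and Chen et al.\ (2024) consider one area at a time, so that extreme tails play no role. The general theory for maxima of means (Fan et al., 2007; Chernozhukov et al., 2013) needs a growing number of observations per mean.

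Several of our tools are known. Identification from replicates goes back to Kotlarski (1967). Hall and Yao (2003) estimate both distributions with few replicates, using a dyadic iteration for characteristic functions that resembles our \eqref{eq:iter}. The minimum distance principle is due to Wolfowitz (1957). Feuerverger (1989) approximates tails through estimated cumulant generating functions, and Jensen (1991) and Balkema et al.\ (1993) apply exponential tilting to log-concave and related densities. Huang and Lam (2019) contrast light-tailed and heavy-tailed sums when rare events are estimated from observed summands. Our contribution is to show that deconvolution recovers the tail of the prediction error, with vanishing relative error, down to probabilities of order $1/D$.

Section~\ref{sec:model} introduces the model and the statistic. Section~\ref{sec:boot} presents the bootstrap and its consistency. Section~\ref{sec:limits} examines the normal bootstrap and the limits of any method, and Section~\ref{sec:concl} concludes. Regularity conditions and proofs are given in the Appendix.

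\section{Mixed parameters and the max-type statistic}\label{sec:model}

The NERM of Battese et al.\ (1988) is
\[
y_{dj}=x_{dj}^t\beta+u_d+\ep_{dj},\qquad d=1,\dots,D,\quad j=1,\dots,n_d .
\]
The errors $\ep_{dj}\sim F$ and the random effects $u_d\sim G$ are independent and centred, with variances $\theta=(\sigma_\ep^2,\sigma_u^2)$. The cluster sizes satisfy $2\le\un\le n_d\le\bar n$ for fixed $\un$ and $\bar n$. For a fixed $m\ge3$, the set $\mathcal D=\{d:n_d\ge m\}$ contains a positive fraction of the clusters. In a balanced design we take $n_d=\un=m$.

Put $\rho=\sigma_\ep^2/\sigma_u^2$ and $\gamma_d=n_d/(n_d+\rho)$. The mixed parameters are $\mu_d=k_d^t\beta+u_d$ with known $k_d$. Given estimators $\hat\beta$ and $\hat\theta$, the predictor, its variability measure and the statistic of RLS are
\[
\hat\mu_d=k_d^t\hat\beta+\hat\gamma_d(\bar y_d-\bar x_d^t\hat\beta),\qquad
\hat\sigma_d^2=\frac{\hat\sigma_\ep^2}{n_d+\hat\rho},\qquad
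S_0=\max_{d}\frac{|\hat\mu_d-\mu_d|}{\hat\sigma_d}.
\]
If $\beta$ and $\theta$ were known, $S_0$ would equal
\begin{equation}\label{eq:M}
M=\max_d\frac{|T_d|}{\sigma_\ep\sqrt{n_d+\rho}},\qquad T_d=\sum_{j=1}^{n_d}\ep_{dj}-\rho u_d .
\end{equation}

Let $\LC$ be the class of centred laws with a log-concave density, and let $\mathcal N\subset\LC$ be the normal ones. Write $\Lambda_X(t)=\log\E e^{tX}$, and let $\ep\sim F$ and $u\sim G$. We consider two types of tails.
\begin{itemize}
\item[T.1] \emph{Exponential tails.} The number $a=\sup\{t:\E e^{t|\ep|}<\infty\}$ is finite, and $\E e^{t|u|}<\infty$ for some $t>\rho a$.
\item[T.2] \emph{Lighter tails.} For some function $V$, regularly varying with index $\nu\in(1,\infty)$, the limits
\[
s_\pm=\lim_{t\to\infty}\Lambda_\ep(\pm t)/V(t),\qquad r_\pm=\lim_{t\to\infty}\Lambda_u(\pm t)/V(t)
\]
exist, are finite, and are not all zero.
\end{itemize}
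For normal $G$, condition T.1 covers gamma errors with shape at least one, such as centred $\chi^2_5$ errors, as well as Laplace, logistic and Gumbel errors. Condition T.2 covers normal, skew-normal and bounded errors, and Weibull errors with shape above one.

Under T.2, put $K_n^\pm=ns_\pm+\rho^\nu r_\mp$ and $K_n=\max(K_n^+,K_n^-)>0$. If $G$ is also to be estimated nonparametrically, we add the following condition.
\begin{itemize}
\item[T.3] $\rho^\nu(r_\pm+m^{1-\nu}s_\pm)<K_{\un}$ for both signs.
\end{itemize}
If $s_+=s_->0$, or if $r_+=r_-=0$, then T.3 reads $\rho^\nu<\un\,m^{\nu-1}$. In a balanced design this means $\gamma_d>1/2$.

\section{Bootstrap-based SPI for unknown distributions}\label{sec:boot}

We fit the distributions to a within-cluster contrast and a cluster mean,
\[
W=\ep_1-\tfrac12(\ep_2+\ep_3),\qquad B=u+\tfrac1m(\ep_1+\dots+\ep_m).
\]
With residuals $\hat r_{dj}=y_{dj}-x_{dj}^t\hat\beta$, their sample versions are $\hat r_{d1}-(\hat r_{d2}+\hat r_{d3})/2$ and $m^{-1}\sum_{j\le m}\hat r_{dj}$ for $d\in\mathcal D$. Denote the empirical laws of these by $\mathbb P_W$ and $\mathbb P_B$.

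For the laws of two variables $X$ and $Y$, let $\dist(X,Y)$ be the infimum of all $\delta>0$ such that
\begin{equation}\label{eq:dist}
\sqrt{P(sX>x+\delta)}\le\sqrt{P(sY>x)}+\delta\qquad\text{for all }x\in\mathbb R,\ s=\pm1,
\end{equation}
and the same holds with $X$ and $Y$ interchanged. This variant of the L\'evy distance satisfies the triangle inequality, and the square roots make it sensitive to small probabilities.

Choose $\mathcal G=\mathcal N$ if the random effects are taken to be normal, and $\mathcal G=\LC$ otherwise. For a candidate pair in $\LC\times\mathcal G$, let $W^*$ and $B^*$ be generated from it and put
\[
Q=\dist(\mathbb P_W,W^*)+\dist(\mathbb P_B,B^*).
\]
The algorithm is as follows.
\begin{enumerate}
\item Compute $\hat\beta$ and $\hat\theta$.
\item Choose $(\hat F,\hat G)\in\LC\times\mathcal G$ whose value of $Q$ exceeds the infimum by at most $D^{-1/2}\log D$.
\item Draw independent $\ep^*_{dj}\sim\hat F$ and $u_d^*\sim\hat G$. Set $y^*_{dj}=x_{dj}^t\hat\beta+u_d^*+\ep^*_{dj}$ and $\mu_d^*=k_d^t\hat\beta+u_d^*$.
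\item Re-estimate $\beta$ and $\theta$ from $y^*$, and compute $S^*=\max_d|\hat\mu_d^*-\mu_d^*|/\hat\sigma_d^*$.
\item Let $c^*(1-\alpha)$ be the $(1-\alpha)$-quantile of $S^*$ given the data.
\end{enumerate}
Any measurable choice is allowed in Step 2. One exists because both classes are separable in total variation, and $\dist$ is at most the square root of the total variation distance.

\begin{theorem}\label{thm:main}
Assume R.1--R.3 of Appendix~\ref{app:reg}, and let $(F,G)\in\LC\times\mathcal G$. Suppose that either
\begin{itemize}
\item[(a)] $\mathcal G=\mathcal N$, and T.1 or T.2 holds; or
\item[(b)] $\mathcal G=\LC$, and either T.1 holds or both T.2 and T.3 hold.
\end{itemize}
Then, as $D\to\infty$,
\[
\sup_{q\in\mathbb R}\big|P^*(S^*\le q)-P(S_0\le q)\big|=o_P(1).
\]
\end{theorem}

\begin{corollary}\label{cor:cover}
Under the conditions of Theorem~\ref{thm:main}, for every $\alpha\in(0,1)$,
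\[
P\big\{|\hat\mu_d-\mu_d|\le c^*(1-\alpha)\hat\sigma_d\ \text{ for all }d\big\}\to1-\alpha .
\]
\end{corollary}

Both statements remain true if the maxima and the intervals are restricted to any nonrandom, nonempty subset of the clusters. Part (a) includes the normal NERM for all positive values of the variance components.

The theorem rests on a deterministic stability property. Call a sequence $(F_D,G_D)\in\LC\times\mathcal G$ \emph{admissible} if, for some constant $C$ and all large $D$,
\[
\dist(W^*,W)+\dist(B^*,B)\le D^{-1/2}(\log D)^C .
\]
Here and in the proofs, a star marks variables generated from $(F_D,G_D)$.

\begin{proposition}\label{prop:stab}
Let $(F,G)\in\LC\times\mathcal G$ satisfy (a) or (b). Fix $n\ge\un$, and put $T=\sum_{j\le n}\ep_j-\rho u$ and $T^*=\sum_{j\le n}\ep_j^*-\rho u^*$, with the true $\rho$ in both. For every admissible sequence and every $\omega>0$,
\[
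\sup\left\{\left|\frac{P(|T^*|>x)}{P(|T|>x)}-1\right| : x\ge0,\ P(|T|>x)\ge\frac{\omega}{D}\right\}\to0 .
\]
\end{proposition}

The reason is that a large sum of log-concave errors is rarely produced by one summand alone. An event of probability $1/D$ for the sum is typically composed of events for single errors that occur many times in the sample.

If one prefers to assume nothing about the shape of $G$, the same idea applies to predictors without shrinkage.

\begin{corollary}\label{cor:direct}
Assume R.1 and R.2, and let $G$ be any centred law with finite variance. Let $F\in\LC$ satisfy T.1 or T.2 with $u$ replaced by zero. Let $\hat\beta$ be the ordinary least squares estimator, and choose $\hat F$ as in Step 2 using only the first term of $Q$. If $\tilde c$ is the bootstrap $(1-\alpha)$-quantile of $\max_d\sqrt{n_d}\,|\bar\ep_d^*|$, then the intervals
\[
\bar y_d+(k_d-\bar x_d)^t\hat\beta\ \pm\ \tilde c/\sqrt{n_d},\qquad d=1,\dots,D,
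\]
cover all $\mu_d$ with probability tending to $1-\alpha$.
\end{corollary}

\section{The normal bootstrap and the limits of any method}\label{sec:limits}

The parametric bootstrap of RLS uses $N(0,\hat\sigma_\ep^2)$ and $N(0,\hat\sigma_u^2)$ in Step 3. It can fail in both directions for distributions covered by Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:normal}
Assume R.1--R.3, $F\in\LC$ and $G\in\mathcal N$. The joint coverage of the normal bootstrap SPI tends to $0$ if T.1 holds, and to $1$ if $F$ has bounded support.
\end{proposition}

The next result shows that a restriction such as T.3 cannot be avoided when $G$ is unknown.

\begin{proposition}\label{prop:lower}
Assume R.1--R.3 and a balanced design with $\gamma_d=\gamma$, and let $F$ and $G$ be normal. If $\gamma<1/3$, there are $G_D\in\LC$ for which the models $(F,G)$ and $(F,G_D)$ satisfy:
\begin{itemize}
\item[(i)] the total variation distance between the two laws of the data tends to $0$;
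\item[(ii)] the Kolmogorov distance between the two laws of $S_0$ tends to $1$.
\end{itemize}
Hence no estimator of the law of $S_0$ is consistent under both models. If instead $\gamma>1/2$, then (i) forces the distance in (ii) to tend to $0$.
\end{proposition}

Polynomial tails cause a similar difficulty. Take a balanced design, normal $G$, and Student errors with more than two degrees of freedom. Let $P(|\ep|>b_D)=1/D$, let $F_D$ be $F$ conditioned on $[-b_D,b_D]$, and hold $\rho$ fixed. Sampling from $F_D$ amounts to conditioning on an event whose probability tends to $e^{-m}$. An estimator that approaches the law of $\max_d|T_d|$ under $F$ therefore approaches that same law under $F_D$. Under $F$, a single large error gives the event $\max_d|T_d|>2b_D$ a probability bounded away from zero. Under $F_D$, this event requires that some cluster has $\rho|u_d|>b_D/2$ or two errors exceeding $b_D/(2m)$ in modulus, so its probability tends to zero. The estimator is thus inconsistent along $F_D$.

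\section{Conclusions}\label{sec:concl}

In the NERM, consistent bootstrap calibration of the max-type statistic needs neither normality nor large clusters. Log-concavity and regular tails suffice for the errors, and the law of the random effects can also be estimated in the cases of Theorem~\ref{thm:main}(b).

Our results concern the NERM only, whereas RLS state their normal-theory result for general block diagonal models. We use within-cluster replication, so the Fay--Herriot model is not covered. We give no rate of convergence and report no simulations, and the efficient solution of the non-convex problem in Step 2 remains to be studied. The range $1/3\le\gamma\le1/2$ in Proposition~\ref{prop:lower} is also open.

\appendix
\section{Appendix}

Throughout, $L=\log D$ and $\Hb_X(x)=P(X>x)$. The positive constants $c$ and $C$ do not depend on $D$ and may change from line to line.

\subsection{Regularity conditions}\label{app:reg}

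\begin{itemize}
\item[R.1] The vectors $x_{dj}$ and $k_d$ have fixed dimension and are uniformly bounded. The smallest eigenvalue of $D^{-1}\sum_{d,j}x_{dj}x_{dj}^t$ is bounded away from zero.
\item[R.2] $2\le\un\le n_d\le\bar n$, $m\ge3$ and $\liminf|\mathcal D|/D>0$.
\item[R.3] The variance estimates are positive, and $\|\hat\beta-\beta\|+\|\hat\theta-\theta\|=O_P(D^{-1/2})$. This holds uniformly over all $\beta$ and all pairs in $\LC\times\LC$ with variances in any given compact subset of $(0,\infty)^2$.
\end{itemize}
Condition R.3 holds for simple moment estimators. With ordinary least squares residuals $r_{dj}$, put
\[
\hat\sigma_\ep^2=\frac{\sum_{d,j}(r_{dj}-\bar r_d)^2}{\sum_d(n_d-1)},\qquad
\hat\sigma_u^2=\max\Big\{\frac1D,\ \frac1D\sum_d\Big(\bar r_d^{\,2}-\frac{\hat\sigma_\ep^2}{n_d}\Big)\Big\}.
\]
The least squares estimator has mean squared error $O(1/D)$, and fourth moments are uniformly bounded by (F2) below. Chebyshev's inequality then gives R.3. Generalised least squares is covered too. Its error is a combination, with coefficients bounded in probability, of finitely many centred averages, two for each cluster size.

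\subsection{Auxiliary results}

We use the following facts about log-concave densities on the line.
\begin{itemize}
\item[(F1)] Independent sums, exponential tilts and restrictions to intervals are log-concave, and so is $\Hb_X$ (Pr\'ekopa, 1973).
\item[(F2)] There are absolute constants such that a log-concave density $f$ with mean $\mu$ and standard deviation $\sigma$ satisfies $f(x)\le C\sigma^{-1}e^{-c|x-\mu|/\sigma}$ for all $x$, and $f(x)\ge c/\sigma$ for $|x-\mu|\le c\sigma$ (Lov\'asz and Vempala, 2007; Kim and Samworth, 2016). In particular, $f(x)\le C/|x-\mu|$.
\item[(F3)] If log-concave variables $X_D$ converge weakly to a variable $X$ with a density, then $X$ is log-concave. The densities converge in $L^1$, and uniformly on compact subsets of the interior of the support of $X$ (Cule and Samworth, 2010; Schuhmacher et al., 2011).
\item[(F4)] If, in addition, $\E e^{t'X}<\infty$ and $0<t<t'$, then $\E e^{tX_D}\to\E e^{tX}$. To see this, take $t<b<t'$ and $x_0<x_1$ with $\Hb_X(x_1)<e^{-b(x_1-x_0)}\Hb_X(x_0)$. The same inequality eventually holds for $X_D$, and log-concavity gives $\Hb_{X_D}(x)\le Ce^{-bx}$ for $x\ge x_1$.
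\item[(F5)] If $a_X=\sup\{t:\E e^{tX}<\infty\}$ is finite, the slope of the convex function $-\log\Hb_X$ increases to $a_X$. Hence $\Hb_X(x+y)\ge e^{-a_Xy}\Hb_X(x)$ for $y\ge0$, and $\Hb_X(x+y)/\Hb_X(x)\to e^{-a_Xy}$ as $x\to\infty$ for every $y$.
\end{itemize}
It also follows directly from \eqref{eq:dist} that
\begin{equation}\label{eq:couple}
P(|X-Y|>\delta)\le\delta^2\quad\Longrightarrow\quad\dist(X,Y)\le\delta .
\end{equation}

\begin{lemma}\label{lem:fit}
Let $\mathcal A_D$ be the set of pairs in $\LC\times\mathcal G$ with $\dist(W^*,W)+\dist(B^*,B)\le D^{-1/2}L^2$. If $(F,G)\in\LC\times\mathcal G$, then $P\{(\hat F,\hat G)\in\mathcal A_D\}\to1$.
\end{lemma}

\begin{proof}
Put $N=|\mathcal D|$. A binomial proportion $\hat p$ from $N$ trials satisfies $P(|\sqrt{\hat p}-\sqrt p|>x)\le2e^{-Nx^2}$ (Okamoto, 1958). For a sample of size $N$ from any continuous law, apply this with $x^2=2L/N$ to both tails at the quantiles of orders $i/N$. A union bound and monotonicity show that the empirical law is within $\dist$-distance $C\sqrt{L/D}$ of the true law, with probability tending to one.

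This applies to the contrasts and means computed with the true $\beta$. Using $\hat\beta$ moves each of them by at most $C\|\hat\beta-\beta\|$. By \eqref{eq:couple} and R.3, the true pair therefore has $Q\le CD^{-1/2}L$ with probability tending to one. The same then holds for $(\hat F,\hat G)$, and the triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $(F_D,G_D)\in\LC\times\LC$ have variances within $D^{-1/2}L^C$ of $\theta$. Let $S^*$ be the max-type statistic in this model, and define $M^*$ by \eqref{eq:M} from the starred variables and the original $\theta$. Then, for some $C'$, we have $|S^*-M^*|\le D^{-1/2}L^{C'}$ with probability tending to one, uniformly in $\beta$.
\end{lemma}

\begin{proof}
Omitting the stars,
\[
\hat\mu_d-\mu_d=(k_d-\hat\gamma_d\bar x_d)^t(\hat\beta-\beta)+\hat\gamma_d\bar\ep_d-(1-\hat\gamma_d)u_d .
\]
The quantities $\hat\gamma_d$ and $1/\hat\sigma_d$ are Lipschitz functions of $\hat\theta$ near $\theta$, uniformly in $d$. By (F2), $\max_d(|\bar\ep_d|+|u_d|)\le CL$ with probability tending to one. Now apply R.3.
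\end{proof}

\subsection{Proof of Proposition~\ref{prop:stab}}

Fix an admissible sequence and let $\delta=D^{-1/2}L^C$ be its bound. The constant sequence $(F,G)$ is admissible, so every estimate proved for starred variables also holds without stars.

\subsubsection*{Weak convergence}

We have $W^*\Rightarrow W$ and $B^*\Rightarrow B$. By (F4), these sequences have uniformly exponential tails and all their cumulants converge. The cumulants of order $j\ge2$ satisfy
\[
\kappa_j(W)=\{1+2(-\tfrac12)^j\}\kappa_j(\ep),\qquad \kappa_j(B)=\kappa_j(u)+m^{1-j}\kappa_j(\ep),
\]
and the factor in braces is nonzero. Since $F$ and $G$ are determined by their moments, $\ep^*\Rightarrow\ep$ and $u^*\Rightarrow u$.

As $W$ and $B$ have bounded densities, their Kolmogorov distances from $W^*$ and $B^*$ are $O(\delta)$. Integrating over $|x|\le CL$ and bounding the remaining tails shows that the second moments differ by $O(\delta L^2)$. Hence
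\begin{equation}\label{eq:var}
|\operatorname{Var}\ep^*-\sigma_\ep^2|+|\operatorname{Var}u^*-\sigma_u^2|=O(\delta L^2).
\end{equation}

It suffices to prove that $P(|T^*|>x_D)/P(|T|>x_D)\to1$ whenever $x_D\ge0$ and $P(|T|>x_D)\ge\omega/D$. For bounded $x_D$ this follows from weak convergence, because $T$ is continuous and unbounded under either tail condition. Passing to subsequences, we assume from now on that $x_D\to\infty$.

\subsubsection*{Exponential tails}

Rescaling all variables preserves admissibility and $\rho$, so we may assume $a=1$. After a reflection we may also assume $a_\ep=1$. Write $W=\ep_1+Y$ with $Y=-(\ep_2+\ep_3)/2$. Then $\E e^{tY}<\infty$ for $0\le t<2$, and $a_W=1$. Fix $\eta\in(0,1/10)$.

\emph{Step 1: one error.} We show that
\begin{equation}\label{eq:one}
\Hb_{\ep^*}(x)/\Hb_\ep(x)\to1\quad\text{uniformly in }x\le(1-\eta)L .
\end{equation}
By (F5), $\Hb_W(x\pm\delta)=\{1+O(\delta)\}\Hb_W(x)$, and $\delta^2/\Hb_W(x)\to0$ uniformly in $x\le(1-\eta/4)L$. Thus \eqref{eq:dist} gives
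\begin{equation}\label{eq:W}
\Hb_{W^*}(x)/\Hb_W(x)\to1\quad\text{uniformly in }x\le(1-\eta/4)L .
\end{equation}

Let $b\in(1,2)$. We claim that $e^{bx}\Hb_{\ep^*}(x)$ is nondecreasing on $x\le(1-\eta/2)L$ for large $D$. This function is continuous and log-concave, and it vanishes at $-\infty$. If the claim fails, it has a global maximum at some $x'\le(1-\eta/2)L$. Then, for every $y>0$,
\[
\Hb_{W^*}(x'+y)=\E\Hb_{\ep^*}(x'+y-Y^*)\le e^{-by}\Hb_{\ep^*}(x')\,\E e^{bY^*}\le Ce^{-by}\Hb_{W^*}(x').
\]
The last step uses (F4) and $P(Y^*\ge0)\ge c$. On the other hand, \eqref{eq:W} and (F5) give $\Hb_{W^*}(x'+y)\ge\{1-o(1)\}e^{-y}\Hb_{W^*}(x')$. For a large fixed $y$ these bounds are incompatible, which proves the claim.

Next let $0<b'<1$, and choose $x_0$ with $\Hb_\ep(x_0+1)<e^{-b'}\Hb_\ep(x_0)$. The same inequality eventually holds for $\ep^*$. By log-concavity, $e^{b'x}\Hb_{\ep^*}(x)$ is then nonincreasing on $x\ge x_0+1$.

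Take $w_D\to\infty$ with $w_D\le(1-\eta)L$. Since $b$ and $b'$ can be arbitrarily close to one, $\Hb_{\ep^*}(w_D-y)/\Hb_{\ep^*}(w_D)\to e^y$ locally uniformly in $y$. This ratio is eventually bounded by $1+e^{3y/2}$, and $e^{3Y^*/2}$ is uniformly integrable by (F4). Consequently,
\[
\Hb_{W^*}(w_D)/\Hb_{\ep^*}(w_D)\to\E e^Y .
\]
The same holds without stars, so \eqref{eq:W} yields $\Hb_{\ep^*}(w_D)/\Hb_\ep(w_D)\to1$. For sequences bounded above, weak convergence gives this limit. This proves \eqref{eq:one}.

\emph{Step 2: the sum of the errors.} Put $\Sigma=\sum_{j\le n}\ep_j$ and $\tilde\Sigma=\sum_{j\le n}\min\{\ep_j,(1-\eta)L\}$. Replace the summands of $\tilde\Sigma$ by their starred versions one at a time, conditioning on the others. By \eqref{eq:one},
\begin{equation}\label{eq:trunc}
\Hb_{\tilde\Sigma^*}(x)=\{1+o(1)\}\Hb_{\tilde\Sigma}(x)\quad\text{uniformly in }x\in\mathbb R .
\end{equation}

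We now bound the effect of the truncation. Chernoff's bound at $t=(1+\eta)/(1+2\eta)$ shows that $\Sigma$ or one of its summands exceeds $(1+2\eta)L$ with probability $O(D^{-1-\eta})$. Given $\Sigma=s\le(1+2\eta)L$, each $\ep_j$ has a log-concave density. By exchangeability its conditional mean is $s/n\le0.6L$. The interval $((1-\eta)L,(1+2\eta)L]$ has length $3\eta L$ and lies at distance at least $0.3L$ from this mean. By (F2), its conditional probability is at most $C\eta$, with $C$ independent of $\eta$. Therefore, for all $x$,
\[
(1-Cn\eta)\Hb_\Sigma(x)-O(D^{-1-\eta})\le\Hb_{\tilde\Sigma}(x)\le\Hb_\Sigma(x).
\]
By (F4), the same inequalities hold with stars. If $w_D\le\{1+o(1)\}L$, then $\Hb_\Sigma(w_D)\ge D^{-1-o(1)}$ by (F5). Using \eqref{eq:trunc} and then letting $\eta\to0$, we obtain
\begin{equation}\label{eq:sum}
\Hb_{\Sigma^*}(w_D)/\Hb_\Sigma(w_D)\to1\quad\text{whenever }w_D\le\{1+o(1)\}L .
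\end{equation}

\emph{Step 3: the random effect.} Since $\E e^{t|T|}<\infty$ for all $t<1$, the assumption $P(|T|>x_D)\ge\omega/D$ implies $x_D\le\{1+o(1)\}L$. By \eqref{eq:sum} and (F5),
\[
\Hb_{\Sigma^*}(x_D+y)/\Hb_\Sigma(x_D)\to e^{-y}
\]
for every $y$, and locally uniformly by monotonicity. For any $b>1$, log-concavity and the limits at $y=0,1$ show that this ratio is eventually at most $2(1+e^{-by})$ for all $y$. For $b$ close to one, T.1 and (F4) make $e^{-b\rho u^*}$ uniformly integrable. Hence
\[
\frac{P(T^*>x_D)}{\Hb_\Sigma(x_D)}=\frac{\E\Hb_{\Sigma^*}(x_D+\rho u^*)}{\Hb_\Sigma(x_D)}\to\E e^{-\rho u}.
\]
The same holds without stars, so $P(T^*>x_D)/P(T>x_D)\to1$.

If $a_{-\ep}=1$, the left tail is handled by reflection. Otherwise, (F4) and Chernoff's bound give $P(T<-x_D)+P(T^*<-x_D)\le Ce^{-tx_D}$ for some $t>1$. This is negligible compared with $P(T>x_D)\ge ce^{-x_D}$. The proposition is proved under T.1.

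\subsubsection*{Lighter tails}

Choose $t_D\to\infty$ with $V(t_D)/L\to1$. Since $\nu>1$, we have $t_D=o(L)$. Write $\Delta_X=\Lambda_{X^*}-\Lambda_X$.

\begin{lemma}\label{lem:cgf}
Let $X$ and $X^*=X^*_D$ have laws in $\LC$, with $\dist(X^*,X)\le\delta$ and $\Lambda_X(\pm t)/V(t)\to b_\pm<\infty$. If $z>0$ and $(\nu-1)b_+z^\nu<1$, then
\[
\sup_{0\le t\le zt_D}|\Delta_X(t)|=O(D^{-\kappa})\quad\text{for some }\kappa>0 .
\]
\end{lemma}

\begin{proof}
For $t>0$ put $\phi(t)=\E e^{tX}=\int te^{tx}\Hb_X(x)\,dx\ge1$. We first find $\bar x=\bar x_D$ and $\kappa\in(0,1/3)$, not depending on $X^*$, such that for large $D$ and all $0<t\le zt_D$,
\begin{equation}\label{eq:cut}
e^{t\bar x}\le D^{1-3\kappa}\phi(t),\qquad
\int_{\bar x}^\infty te^{tx}\Hb_{X^*}(x)\,dx\le D^{-\kappa}\phi(t).
\end{equation}

Suppose $b_+>0$. By regular variation and convexity, $\Lambda_X(vt_D)/L$ converges locally uniformly to $\ell(v)=b_{\operatorname{sign}(v)}|v|^\nu$. This limit is finite and differentiable on $\mathbb R$. By the G\"artner--Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $Xt_D/L$ satisfies a large deviation principle with speed $L$, whose rate $I$ is the convex conjugate of $\ell$.

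Choose $z<z_1<z_2$ with $(\nu-1)b_+z_2^\nu<1$, and put
\[
w_i=\ell'(z_i),\qquad x_i=w_iL/t_D,\qquad I_i=I(w_i)=(\nu-1)b_+z_i^\nu<1 .
\]
As $I$ is continuous and increasing on $(0,\infty)$, we have $\Hb_X(x_i\pm\delta)=D^{-I_i+o(1)}$. Since $I_i<1$, \eqref{eq:dist} gives $\Hb_{X^*}(x_i)=D^{-I_i+o(1)}$ too. By convexity, the slope of $-\log\Hb_{X^*}$ to the right of $\bar x=x_2$ is at least
\[
\frac{I_2-I_1+o(1)}{w_2-w_1}\,t_D\ge\{z_1+o(1)\}t_D .
\]
The integral in \eqref{eq:cut} is thus at most $e^{t\bar x}D^{-I_2+o(1)}$. For $t=vt_D$ with $0<v\le z$,
\[
e^{t\bar x}/\phi(t)=D^{vw_2-\ell(v)+o(1)},\qquad vw_2-\ell(v)\le zw_2-\ell(z)<I_2<1 .
\]
This proves \eqref{eq:cut} for a small $\kappa$.

Suppose $b_+=0$, and take $\bar x=L/(2zt_D)$. Chernoff's bound at a large multiple of $t_D$ gives $\Hb_X(\bar x-\delta)\le D^{-2}$. Hence $\Hb_{X^*}(\bar x)\le D^{-1+o(1)}$, whereas $\Hb_{X^*}(0)\ge c$. Either $\Hb_{X^*}(\bar x)=0$, or the slope of $-\log\Hb_{X^*}$ beyond $\bar x$ is at least $\{2z+o(1)\}t_D$. As $e^{t\bar x}\le D^{1/2}$, \eqref{eq:cut} follows again.

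Finally, squaring \eqref{eq:dist} gives
\[
\Hb_{X^*}(x)\le(1+D^{-\kappa})\Hb_X(x-\delta)+2D^\kappa\delta^2 .
\]
Multiply by $te^{tx}$, integrate over $x\le\bar x$, and apply \eqref{eq:cut}. This yields
\[
\E e^{tX^*}\le\big\{(1+D^{-\kappa})e^{t\delta}+2\delta^2D^{1-2\kappa}+D^{-\kappa}\big\}\phi(t)=\{1+O(D^{-\kappa})\}\phi(t).
\]
The bounds \eqref{eq:cut} also hold for $X^*=X$. Interchanging the two variables therefore gives $\phi(t)\le\{1+O(D^{-\kappa})\}\E e^{tX^*}+O(D^{-\kappa})\phi(t)$, and the lemma follows.
\end{proof}

\emph{Step 1: deconvolution.} Define $z_0$ by $(\nu-1)K_{\un}z_0^\nu=1$. We show that, for some $z>z_0$,
\begin{equation}\label{eq:cgfT}
\sup_{|t|\le zt_D}|\Delta_T(t)|\to0 .
\end{equation}
Put $s=\max(s_+,s_-)$. The constants $b_\pm$ of $W$ are at most $(1+2^{1-\nu})s$. This is less than $K_{\un}$, because $K_{\un}\ge2s$ and $K_{\un}>0$. For $z$ slightly above $z_0$, Lemma~\ref{lem:cgf} applied to $\pm W$ gives $\Delta_W=O(D^{-\kappa})$ on $|t|\le zt_D$. In particular, $\Lambda_{\ep^*}$ is finite there. Iterating $\Delta_W(t)=\Delta_\ep(t)+2\Delta_\ep(-t/2)$, we get
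\begin{equation}\label{eq:iter}
\Delta_\ep(t)=\sum_{i=0}^{J-1}(-2)^i\Delta_W\{(-2)^{-i}t\}+(-2)^J\Delta_\ep\{(-2)^{-J}t\}.
\end{equation}
Both error laws are centred, so (F2) and \eqref{eq:var} give $|\Delta_\ep(v)|\le Cv^2$ for $|v|\le c$. Taking $2^J$ of order $D^{\kappa/2}$ shows that $\Delta_\ep=O(L^2D^{-\kappa/2})$ on $|t|\le zt_D$.

In case (a), $\Delta_u(t)=(\operatorname{Var}u^*-\sigma_u^2)t^2/2$. By \eqref{eq:var}, this tends to zero uniformly on $|t|\le\rho zt_D$.

In case (b), the constants of $B$ are $r_\pm+m^{1-\nu}s_\pm$. By T.3 and Lemma~\ref{lem:cgf}, $\Delta_B\to0$ uniformly on $|t|\le\rho zt_D$ if $z$ is close enough to $z_0$. Since $1+2^{1-\nu}<m$, condition T.3 also implies $(\rho/m)^\nu(1+2^{1-\nu})s<K_{\un}$. The argument for $\Delta_\ep$ therefore applies on $|t|\le\rho zt_D/m$ as well. It follows that $\Delta_u(t)=\Delta_B(t)-m\Delta_\ep(t/m)\to0$ uniformly on $|t|\le\rho zt_D$.

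In both cases, $\Delta_T(t)=n\Delta_\ep(t)+\Delta_u(-\rho t)$ gives \eqref{eq:cgfT}.

\emph{Step 2: the saddlepoint.} We have $\Lambda_T(\pm t)/V(t)\to K_n^\pm$. After a reflection, assume $K_n^+=K_n$. By convexity and regular variation, $t\Lambda_T'(t)/V(t)\to\nu K_n$. Define $\lambda=\lambda_D\to\infty$ by $\Lambda_T'(\lambda)=x_D$, and fix $z'\in(z_0,z)$. If $\lambda>t:=z't_D$ along a subsequence, Chernoff's bound gives
\[
P(|T|>x_D)\le2\exp\big\{\max_\pm\Lambda_T(\pm t)-t\Lambda_T'(t)\big\}=D^{-(\nu-1)K_n(z')^\nu+o(1)}=o(1/D),
\]
since $K_n\ge K_{\un}$. This contradicts the choice of $x_D$. Hence $\lambda\le z't_D$ for large $D$.

Let $f_\lambda$ be the density of $T$ tilted by $\lambda$. It has mean $x_D$; denote its standard deviation by $\sigma=\sigma_D$, and put $A=\lambda\sigma$. The density of $T$ is nonincreasing on $[x_D-1,\infty)$ for large $D$, so $f_\lambda(x_D-h)\ge e^{-\lambda h}f_\lambda(x_D)$ for $0\le h\le1$. Integration gives $f_\lambda(x_D)\le2\lambda$. By (F2), $f_\lambda(x_D)\ge c/\sigma$. Thus $A\ge c$.

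\emph{Step 3: the heavier tail.} Tilt both $T$ and $T^*$ by $\lambda$, subtract $x_D$, and divide by $\sigma$. Call the resulting log-concave densities $g_D$ and $g_D^*$. Then
\begin{equation}\label{eq:tilt}
P(T>x_D)=e^{\Lambda_T(\lambda)-\lambda x_D}\int_0^\infty e^{-Av}g_D(v)\,dv,
\end{equation}
and the same identity holds with stars.

The cumulant generating functions of $g_D^*$ and $g_D$ differ at $v$ by $\Delta_T(\lambda+v/\sigma)-\Delta_T(\lambda)$. We have $1/\sigma\le C\lambda$ and $\lambda\le z't_D$. By \eqref{eq:cgfT}, the difference therefore tends to zero for all $v$ in a fixed neighbourhood of zero.

The density $g_D$ has mean zero and variance one. By (F2), every subsequence has a further subsequence along which $g_D$ converges weakly to a density $g$ that is positive near zero. The moment generating functions converge near zero. The continuity theorem for these functions (Curtiss, 1942) shows that $g_D^*$ converges weakly to $g$ as well. By (F2)--(F4), both sequences are uniformly bounded, converge in $L^1$, and converge uniformly near zero.

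Pass to a further subsequence along which $A$ has a limit in $(0,\infty]$. If the limit is finite, the integral in \eqref{eq:tilt} and its starred version have the same positive limit. If $A\to\infty$, both are asymptotic to $g(0)/A$. Since $\Delta_T(\lambda)\to0$, we conclude that $P(T^*>x_D)/P(T>x_D)\to1$.

\emph{Step 4: the other tail.} If $K_n^-=K_n^+$, Steps 2 and 3 also apply to $-T$. Suppose $K_n^-<K_n^+$. By (F2), the integral in \eqref{eq:tilt} is at least $c/A$, and
\[
ce^{cA}\le\int e^{Av}g_D(v)\,dv=e^{\Lambda_T(2\lambda)-\Lambda_T(\lambda)-\lambda x_D}\le e^{\Lambda_T(2\lambda)} .
\]
Thus $A\le CV(\lambda)$. Chernoff's bound at $-\lambda$ and \eqref{eq:cgfT} now give
\[
\frac{P(T<-x_D)+P(T^*<-x_D)}{P(T>x_D)}\le CV(\lambda)\exp\big[-\{K_n^+-K_n^-+o(1)\}V(\lambda)\big]\to0 .
\]
This completes the proof of Proposition~\ref{prop:stab}. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and its corollaries}

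Let $\Psi_D$ be the distribution function of $M$, and take an admissible sequence. We first show that
\begin{equation}\label{eq:MM}
\sup_q|P(M^*\le q)-\Psi_D(q)|\to0 .
\end{equation}
Put $p_d=P(|T_d|>q\sigma_\ep\sqrt{n_d+\rho})$ and define $p_d^*$ likewise. The two probabilities in \eqref{eq:MM} are $\prod_d(1-p_d^*)$ and $\prod_d(1-p_d)$. Fix $\omega>0$ and $\eta\in(0,1/2)$. There are finitely many cluster sizes, so Proposition~\ref{prop:stab} gives, for large $D$ and all $d$ and $q$,
\[
|p_d^*-p_d|\le\eta p_d+2\omega/D .
\]
For $p_d<\omega/D$, this follows by comparison with the point at which the true tail equals $\omega/D$. If $\sum_dp_d\le\eta^{-1/2}$, the products differ by at most $\eta^{1/2}+2\omega$. Otherwise both are at most $\exp(2\omega-\eta^{-1/2}/2)$. Letting $\eta,\omega\to0$ proves \eqref{eq:MM}.

Next let $h=D^{-1/2}L^C$ with any fixed $C$. The laws of $(1+h)\ep$ and $(1+h)u$ form an admissible sequence, by \eqref{eq:couple} and the exponential tails of $W$ and $B$. For this sequence $M^*=(1+h)M$, so \eqref{eq:MM} gives
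\begin{equation}\label{eq:anti}
\sup_q|\Psi_D\{(1+h)q\}-\Psi_D(q)|\to0 .
\end{equation}

Return to an arbitrary admissible sequence. The $T_d$ have bounded densities, so \eqref{eq:MM} implies $P(M^*\le1/L)\to0$. By \eqref{eq:var} and Lemma~\ref{lem:pert}, there is an $h$ of the above form such that $M^*/(1+h)\le S^*\le(1+h)M^*$ with probability tending to one. Combining \eqref{eq:MM} and \eqref{eq:anti} yields
\begin{equation}\label{eq:final}
\sup_\beta\sup_q|P(S^*\le q)-\Psi_D(q)|\to0 .
\end{equation}
Every sequence with its $D$th term in $\mathcal A_D$ is admissible, so \eqref{eq:final} holds uniformly over $\mathcal A_D$. This set contains $(F,G)$, and by Lemma~\ref{lem:fit} it contains $(\hat F,\hat G)$ with probability tending to one. Theorem~\ref{thm:main} follows.

For Corollary~\ref{cor:cover}, let $q_\pm$ be quantiles of the continuous function $\Psi_D$ of orders $1-\alpha\pm\eta$. With probability tending to one, $q_-\le c^*(1-\alpha)\le q_+$. Moreover, $P(S_0\le q_\pm)\to1-\alpha\pm\eta$. Now let $\eta\to0$. None of these arguments requires the maximum to run over all clusters.

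For Corollary~\ref{cor:direct}, least squares gives $\hat\beta-\beta=O_P(D^{-1/2})$, so the part of Lemma~\ref{lem:fit} concerning $W$ holds. In the proof of Proposition~\ref{prop:stab}, the variable $B$ serves only to control $u^*$. Deleting all terms involving $u$ and $B$ proves that proposition for $T=\sum_{j\le n}\ep_j$. Hence \eqref{eq:MM} and \eqref{eq:anti} hold for $\max_d\sqrt{n_d}|\bar\ep_d|$. The prediction errors are $\bar\ep_d+O_P(D^{-1/2})$ uniformly in $d$, and the same quantile argument applies. \qed

\subsection{Proofs of Propositions~\ref{prop:normal} and~\ref{prop:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
By Lemma~\ref{lem:pert}, the normal bootstrap statistic is within $o_P(1)$ of the maximum modulus of $D$ independent centred normal variables, whose variances tend uniformly to one. Its critical value is therefore $\sqrt{2L}\{1+o_P(1)\}$. Also, $S_0=M+o_P(1)$.

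Under T.1, (F5) gives $P(|T_d|>x)\ge ce^{-ax}$ for $x\ge0$. Hence $M\ge cL$ with probability tending to one, and the coverage tends to zero. For bounded errors,
\[
M\le C+\max_d\sqrt{1-\gamma_d}\,\frac{|u_d|}{\sigma_u}\le\Big\{\sqrt{\frac{\rho}{\un+\rho}}+o_P(1)\Big\}\sqrt{2L},
\]
and the coverage tends to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $u=\sigma_u\xi$ and $t=\sqrt{2L}$. For $\gamma<1/3$, choose $b>0$ with $(1+\gamma)/2<b^2<1-\gamma$. Let $E=\{|\xi|>bt\}$, and let $G_D\in\LC$ be the law of $u$ given $E^c$.

The likelihood ratio for the data $y_d$ of one cluster is $P(E^c\mid y_d)/P(E^c)$. Let $\xi$ and $\xi'$ be conditionally independent copies given $y_d$. They are standard normal and jointly normal, with correlation $\gamma$. The chi-square divergence for one cluster is therefore at most
\[
\frac{P(|\xi|>bt,\ |\xi'|>bt)}{P(E^c)^2}\le C\,P(|\xi+\xi'|>2bt)\le CD^{-2b^2/(1+\gamma)}=o(1/D).
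\]
Independence of the clusters gives (i).

Next, $T_d/(\sigma_\ep\sqrt{m+\rho})$ has the form $\sqrt\gamma Z-\sqrt{1-\gamma}\,\xi$, with $Z$ standard normal and independent of $\xi$. Put $\kappa=(\sqrt{1-\gamma}-b)^2$. Completing the square gives
\[
\E\big(e^{\pm t\sqrt{1-\gamma}\,\xi}\,\mathbf 1_{E^c}\big)\le D^{1-\gamma}\Phi(-t\sqrt\kappa)\le D^{1-\gamma-\kappa}.
\]
Under $G_D$, Chernoff's bound and a union bound now yield $P\{M>(1-\kappa/4)t\}\le CD^{-\kappa/2}$. Under $G$, we have $M/t\to1$ in probability. Since $b^2>1/2$, the variance of $G_D$ is $\sigma_u^2+O(D^{-1/2})$. Lemma~\ref{lem:pert} thus gives $S_0=M+o_P(1)$ in both models, which proves (ii).

Finally, let $\gamma>1/2$, so that T.2 and T.3 hold, and assume (i). The first paragraph of the proof of Lemma~\ref{lem:fit} applies to both models. By (i), the empirical laws computed with the true $\beta$ are within $C\sqrt{L/D}$ of both models at once, with probability tending to one. The triangle inequality shows that $(F,G_D)$ is admissible, and \eqref{eq:final} gives the last assertion.
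\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Balkema, A. A., Kl\"uppelberg, C. and Resnick, S. I. (1993). Densities with Gaussian tails. \emph{Proc. London Math. Soc.} 66, 568--588.
\item Battese, G. E., Harter, R. M. and Fuller, W. A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. \emph{J. Amer. Statist. Assoc.} 83, 28--36.
\item Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9, 1196--1217.
\item Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. \emph{Ann. Statist.} 36, 1221--1245.
\item Chen, Y., Hirose, M. Y. and Lahiri, P. (2024). Impact of existence and nonexistence of pivot on the coverage of empirical best linear prediction intervals for small areas. arXiv:2410.11238.
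\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.
\item Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4, 254--270.
\item Curtiss, J. H. (1942). A note on the theory of moment generating functions. \emph{Ann. Math. Statist.} 13, 430--433.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer. Statist. Assoc.} 102, 1282--1288.
\item Feuerverger, A. (1989). On the empirical saddlepoint approximation. \emph{Biometrika} 76, 457--464.
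\item Hall, P. and Maiti, T. (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models. \emph{Ann. Statist.} 34, 1733--1750.
\item Hall, P. and Yao, Q. (2003). Inference in components of variance models with low replication. \emph{Ann. Statist.} 31, 414--441.
\item Huang, Z. and Lam, H. (2019). On the impacts of tail model uncertainty in rare-event estimation. \emph{Proceedings of the Winter Simulation Conference}.
\item Jensen, J. L. (1991). Uniform saddlepoint approximations and log-concave densities. \emph{J. Roy. Statist. Soc. B} 53, 157--172.
\item Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44, 2756--2779.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20, 69--76.
\item Kramlinger, P., Krivobokova, T. and Sperlich, S. (2023). Marginal and conditional multiple inference for linear mixed model predictors. \emph{J. Amer. Statist. Assoc.} 118. arXiv:1812.09250.
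\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\item Okamoto, M. (1958). Some inequalities relating to the partial sum of binomial probabilities. \emph{Ann. Inst. Statist. Math.} 10, 29--35.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Rao, J. N. K. and Molina, I. (2015). \emph{Small Area Estimation}, 2nd ed. Wiley.
\item Reluga, K., Lombard\'{\i}a, M. J. and Sperlich, S. (2023a). Simultaneous inference for linear mixed model parameters with an application to small area estimation. \emph{Int. Stat. Rev.} 91. arXiv:1903.02774.
\item Reluga, K., Lombard\'{\i}a, M. J. and Sperlich, S. (2023b). Simultaneous inference for empirical best predictors with a poverty study in small areas. \emph{J. Amer. Statist. Assoc.} 118. arXiv:1912.11028.
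\item Reluga, K., Lombard\'{\i}a, M. J. and Sperlich, S. (2024). Bootstrap-based statistical inference for linear mixed effects under misspecifications. \emph{Comput. Statist. Data Anal.} 199.
\item Reluga, K. and Sperlich, S. (2022). Simple bootstrap for linear mixed effects under model misspecification. arXiv:2207.12455.
\item Schuhmacher, D., H\"usler, A. and D\"umbgen, L. (2011). Multivariate log-concave distributions as a nearly parametric model. \emph{Stat. Risk Model.} 28, 277--295.
\item Wang, Z., Hui, F. K. C., Tanaka, E. and Welsh, A. H. (2026). Simultaneous prediction for latent variables in factor analytic models. arXiv:2611.36769.
\item Wolfowitz, J. (1957). The minimum distance method. \emph{Ann. Math. Statist.} 28, 75--88.
\end{list}}

\end{document}
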